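# Learning at the Intrinsic Dimension: Unstable Gradient Descent on Spiked Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of a function of $r$ latent coordinates that enter a $d$-dimensional input as $r$ equal spikes of magnitude $\theta\asymp d^\beta$, $\beta\in(0,1)$. The latent vector is either Gaussian with $r$ fixed, or spherical with $r\asymp d^\nu$ and $0<\nu<1-\beta$. On such data, inner-product kernel regression needs about $d_{\rm eff}^{\,p}$ samples to learn degree $p$, where $d_{\rm eff}\asymp d/\theta$. We ask whether gradient descent can replace $d_{\rm eff}$ by the intrinsic dimension $r$.

We train both layers of a two-layer network of large polynomial width by full-batch gradient descent with one constant step size. The activation is smooth and bounded, and satisfies sign and nondegeneracy conditions that hold for a generically shifted tanh. Below the stability threshold, the network needs $d_{\rm eff}^{\,p}$ samples throughout a long polynomial horizon. In a narrow window above the threshold, the loss spikes and recovers, and the first layer is stretched along the spikes. Refitting the second layer on fresh data then learns every degree-$p$ polynomial from $d_{\rm eff}+r^p$ samples, which is optimal when $r^p\ge d_{\rm eff}$. Continuing the same run, with a ridge penalty on the second layer, succeeds with $d_{\rm eff}\,r^p$ samples. These rates hold up to arbitrarily small powers of $d$. In particular, for fixed $r$ and $n\asymp d$ samples, every $\beta>0$ suffices for every link in $L^4$.

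## 1 Introduction

**Two notions of dimension.** A standard model of data with low-dimensional structure is

$$x=\sqrt{1+\theta}\,Uz+\xi,\qquad f_*(x)=\sigma_*(z).\tag{1.1}$$

Here $U\in\mathbb R^{d\times r}$ is unknown and has orthonormal columns, $z\in\mathbb R^r$ is isotropic, and $\xi\sim\mathcal N(0,I_d-UU^\top)$ is independent of $z$. A learner who knows $U$ faces a problem of *intrinsic* dimension $r$. An inner-product kernel faces the *effective* dimension $d_{\rm eff}=d/(1+\theta)$, which is nearly $d$ when the spikes are weak.

**Prior results: spiked data.**

- **Many spikes.** Ghorbani, Mei, Misiakiewicz and Montanari [GMMM20] let $r$ grow polynomially. They showed that kernel ridge regression needs about $d_{\rm eff}^{\,p}$ samples for degree $p$, while about $r^p$ neurons can *represent* the same functions. They did not prove that training finds such a network.
- **One spike.** Ba, Erdogdu, Suzuki, Wang and Wu [BES+23] gave a training guarantee for $r=1$ and $n\asymp d$. Their kernel threshold is $\beta=1-1/p$. A ReLU network, after one normalized gradient step and ridge regression on fresh data, succeeds when $\beta>1-1/k$. Here $k$ is the information exponent of $\sigma_*$. For a pure Hermite link the two conditions coincide.

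The second result relies on the correlation between the labels and a random neuron. This correlation is negligible for weak spikes and a large information exponent, which leaves the following question.

> *Can ordinary gradient descent turn polynomially weak spikes into a representation whose sample complexity is governed by $r$, whatever the link function?*

### 1.1 Our Contributions

We show that it can, and that the step size $\eta$ decides whether it does. We assume equal spikes, a large polynomial width, and a smooth bounded activation satisfying Assumption 2. The stability threshold is then $\eta=2$. Let $\varepsilon$ be slowly vanishing, for instance $\varepsilon=e^{-\sqrt{\log d}}$. The sample sizes below omit arbitrarily small powers of $d$.

- **Below the threshold**, degree $p$ needs $d_{\rm eff}^{\,p}$ samples, for any number of steps up to a fixed power of the width (Theorem 1).
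- **At $\eta=2+\varepsilon$**, gradient descent multiplies the spike component of every neuron by a common factor, in $d^{o(1)}$ steps. The factor is the one needed to reduce $d_{\rm eff}$ to $r$, up to $d^{o(1)}$ (Theorem 2).
- **The resulting features** learn degree $p$ from $d_{\rm eff}+r^p$ samples if the second layer is refitted on fresh data. With a ridge penalty on the second layer, the uninterrupted run learns it from $d_{\rm eff}\,r^p$ samples (Theorem 3).

**Related works.** The anisotropic single-index guarantees of [MHWSE23, BMI25] depend on the information exponent when the spike is weak. Mean-field Langevin dynamics learns a fixed number of indices from $\tilde O(d_{\rm eff})$ samples, but the bounds in [MHWE25] on width and time are exponential in $d_{\rm eff}$. The estimator of [Wan26] uses explicit PCA. On isotropic data, reusing samples helps for polynomial and phase-retrieval-type single-index links [LOSW24, KJW+26]. None of these results treats polynomially many indices.

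The loss spike of a wide network at a large step size is the *catapult* of [LBD+20]. The principle that unstable oscillations move parameters down the gradient of the sharpness is developed in [DNL23]. Connections with feature learning were observed in [ZLRB23] and analyzed in simplified or linear models in [ABC+23, JCL25]. Alignment of weights with principal components under random labels was studied in [MAT+20]. Our proofs use the averaging method of Neishtadt [Nei84], and averaging over rotations as in kernel lower bounds [GMMM21].

## 2 Preliminaries: Problem Setting and Assumptions

**Notations.** All limits are as $d\to\infty$, and "with high probability" means with probability tending to one. The symbols $\lesssim$ and $\tilde O$ hide powers of $\log d$, while $O_*$ hides a factor $d^{o(1)}$. Constants $C,c'$ may depend on all fixed parameters, and $C_\sigma$ depends only on the activation. We write $P_{\le p}$ for the $L^2$ projection onto polynomials in $z$ of degree at most $p$, and set $P_{>p}=P_{\ge p+1}={\rm Id}-P_{\le p}$.

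### 2.1 Basic Assumptions

Fix an integer $p\ge1$ and a small constant $c>0$.

**Assumption 1 (Data).** The inputs follow (1.1) with $\theta\asymp d^\beta$, $\beta\in(0,1)$, in one of two cases:

- **(G)** $r$ is fixed and $z\sim\mathcal N(0,I_r)$.
- **(S)** $r\asymp d^\nu$ with $0<\nu<1-\beta$, and $z$ is uniform on the sphere of radius $\sqrt r$.

The label $y$ is $\sigma_*(z)$ plus independent centered noise, and $\mathbb Ey^4=O(1)$. The link may depend on $d$.

Case (G) with $r=1$ is the input model of [BES+23]. Case (S) is that of [GMMM20], with a Gaussian bulk in place of a spherical one.

**Assumption 2 (Activation).** The function $\sigma$ and each of its derivatives are bounded. The numbers $m_k=\mathbb E\sigma^{(k)}(G)$, $G\sim\mathcal N(0,1)$, satisfy

$$m_0=1,\qquad \gamma:=-m_2>0,\qquad m_k\neq0\ \text{ for }k\le p.$$

One example is $\sigma(t)=\sqrt e\,(\cos t+\sin t)$, whose initial kernel is the Gaussian RBF kernel. Another is $\tanh(t+b)/\mathbb E\tanh(G+b)$, for all $b\ne0$ outside a countable set. Indeed, $\mathbb E\tanh(G+b)$ and $\mathbb E\tanh''(G+b)$ have opposite signs, and each $\mathbb E\tanh^{(k)}(G+b)$ is a nonzero analytic function of $b$. ReLU is not covered.

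### 2.2 Learning Objective and Training Procedure

The network and its initialization are

$$f(x)=\frac1{\sqrt N}\sum_{j=1}^Na_j\sigma(w_j\cdot x),\qquad w_j(0)\sim\mathcal N(0,I_d/d),\quad a_j(0)\sim\mathcal N(0,1/N).$$

We update $a$ and $W$ simultaneously by gradient descent with step size $\eta$ on

$$\mathcal L_\lambda(a,W)=\frac1{2n}\sum_{i=1}^n(f(x_i)-y_i)^2+\frac\lambda2\|a\|^2.$$

**Predictor I: the iterate.** We write $f_t$ for the network after $t$ steps.

**Predictor II: the refit.** Following [BES+23], $\tilde f_t$ keeps $W(t)$ and minimizes $\mathcal L_{\tilde\lambda}$ over $a$ on $n$ fresh samples.

The risk is $\mathcal R(f)=\mathbb E_x(f(x)-f_*(x))^2$.

**Assumption 3 (Scaling).** We have $n\ge d^cd_{\rm eff}$ and $(nd)^{C_\sigma}\le N\le d^{O(1)}$, for a sufficiently large $C_\sigma$. The sequence $\varepsilon$ satisfies $\log\log d\ll\log(1/\varepsilon)\ll\log d$.

Assumptions 1–3 hold throughout. We put $T=\lceil\varepsilon^{-1}\log^2d\rceil=d^{o(1)}$.

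## 3 Below the Stability Threshold

### 3.1 Lower Bound on the Prediction Risk

**Theorem 1.** *Let $\lambda\ge0$, $0<\eta(1+\lambda)\le2-\varepsilon$ and $n\le d^{-c}d_{\rm eff}^{\,p}$. With high probability, for all $t\le N^{1/10}$ and all $\tilde\lambda>0$,*

$$\min\{\mathcal R(f_t),\mathcal R(\tilde f_t)\}\ \ge\ \|P_{\ge p}\sigma_*\|_{L^2}^2-o(1).$$

### 3.2 Intuition behind the Analysis

This is the familiar kernel obstruction. The first layer hardly moves, and even interpolation needs only $\|a\|^2\lesssim n$. Expressing a degree-$p$ component with the initial features needs $\|a\|^2$ of order $d_{\rm eff}^{\,p}$.

## 4 Above the Stability Threshold

### 4.1 Upper Bound on the Prediction Risk

**Theorem 2.** *Let $\eta=2+\varepsilon$ and $0\le\lambda\le d^{-c}$. With high probability, the largest training loss up to time $T$ is of order $(N/\theta)\,\varepsilon\log d$. Moreover, there is a scalar $\Lambda$ with $\Lambda^2=d^{o(1)}d_{\rm eff}/r$ such that*

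$$\max_j\|U^\top w_j(T)-\Lambda U^\top w_j(0)\|=o\big(\Lambda\sqrt{r/d}\big),\qquad \max_j\|(I-UU^\top)(w_j(T)-w_j(0))\|=o(1).$$

The trained neurons thus resemble random neurons acting on data with spike magnitude $\Lambda^2\theta=d^{1+o(1)}/r$.

**Theorem 3.** *Let $\eta=2+\varepsilon$. The following hold with high probability.*

*(a) If $0\le\lambda\le d^{-c}$ and $d^c/n\le\tilde\lambda\le d^{-c}r^{-p}$, then*

$$\mathcal R(\tilde f_T)\le\|P_{>p}\sigma_*\|_{L^2}^2+o(1).$$

*(b) If $d^cd_{\rm eff}/n\le\lambda\le d^{-c}r^{-p}$, then for all $\lambda^{-1}\log^3d\le t\le N^{1/10}$,*

$$\mathcal R(f_t)\le\|P_{>p}\sigma_*\|_{L^2}^2+o(1).$$

Part (a) applies once $n\ge d^{2c}(d_{\rm eff}+r^p)$, and part (b) once $n\ge d^{2c}d_{\rm eff}\,r^p$.

No estimator can avoid the term $r^p$ in case (S), even with $U$ known and no noise. The polynomials of degree at most $p$ form a space of dimension $D\asymp r^p$. Under an isotropic Gaussian prior on this space, $n\le D/2$ observations leave at least half of the variance.

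**Corollary 4.** *In case (G), let $n\asymp d$, $\lambda=d^{-\beta/2}$ and $t=\lceil\lambda^{-1}\log^3d\rceil$. Suppose that $m_k\ne0$ for all $k$.*

- *If $\eta=2+\varepsilon$, then $\mathcal R(f_t)\to0$ in probability for every fixed $\sigma_*\in L^4$ and every $\beta\in(0,1)$.*
- *If $\eta=2-\varepsilon$ and $\sigma_*$ is a fixed polynomial of degree $p$, then $\mathcal R(f_t)$ is bounded away from zero with high probability whenever $\beta<1-1/p$.*

The first claim is Theorem 3(b) with $c=\beta/3$ and $p$ arbitrarily large. The second is Theorem 1 with $\varepsilon/2$ in place of $\varepsilon$.

### 4.2 Intuition behind the Analysis

**Instability performs power iteration.** The top eigenfunction of the initial kernel is nearly constant, with eigenvalue close to $1$. For $\eta>2$, the mean of the second layer oscillates with a growing amplitude $\alpha$. The residual oscillates in phase, so their product exerts a steady force on the first layer. By Stein's lemma, this force is proportional to $\gamma\alpha^2\,{\rm Cov}(x)\,w_j$. If $s$ is the size of the spike's contribution to a pre-activation, then approximately

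$$\alpha_{t+1}=(1+\varepsilon-\eta\gamma s_t^2)\,\alpha_t,\qquad s_{t+1}=(1+\eta\gamma\alpha_t^2)\,s_t.$$

The oscillation cannot stop until $s^2$ is at least of order $\varepsilon$. The growth is multiplicative and the same in all $r$ directions, so the neurons stay diverse.

**The loss spike leaves little behind.** At its peak, the output exceeds the labels by a large power of $d$. We construct an almost invariant manifold on which the whole second layer vanishes when $\alpha$ does.

**Symmetry absorbs the sampling error.** A degree-$p$ target needs $\|a\|\approx r^{p/2}$, while we control the weights only up to a small inverse power of $d$. However, the weight errors are almost independent of the labels. They therefore spread evenly over the roughly $r^p$ harmonics of degree $p$, which cancels the factor $r^{p/2}$.

## 5 Comparing the Two Regimes

Sample sizes are given up to arbitrarily small powers of $d$.

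| Training | Samples for degree $p$ | Spike when $r=1$, $n\asymp d$ |
|---|---|---|
| $\eta=2-\varepsilon$, iterate or refit | at least $d_{\rm eff}^{\,p}$ | needs $\beta\ge1-1/p$ |
| One ReLU step and refit [BES+23] | analyzed for $r=1$ | $\beta>1-1/k$ suffices |
| $\eta=2+\varepsilon$, iterate | at most $d_{\rm eff}\,r^p$ | any $\beta>0$ |
| $\eta=2+\varepsilon$, refit | at most $d_{\rm eff}+r^p$ | any $\beta>0$ |

## 6 Conclusion and Future Directions

In this model, a vanishing change in the step size reduces the cost of each additional degree from a factor $d_{\rm eff}$ to a factor $r$. We have not proved the optimal rate for the uninterrupted run when $r$ grows, since Theorem 3(b) has an extra factor $d_{\rm eff}$. Unequal spikes, activations such as ReLU with $m_0m_2>0$, small widths, and step sizes a constant above the threshold also remain open.

# A Analysis below the Threshold

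## A.1 Rescaled Dynamics and Concentration

Let $\vartheta=1+\theta$. By rotation invariance we take $x=(\sqrt\vartheta z,\xi)$ and split $w_j=(w_j^\parallel,w_j^\perp)$ accordingly. Define

$$L=\sqrt{N/\vartheta},\quad \tilde x=x/\sqrt\vartheta,\quad b_j=\sqrt\vartheta\,a_j,\quad \omega_j=(v_j,u_j)=\sqrt\vartheta\,\big(w_j^\parallel,\ w_j^\perp-w_j^\perp(0)\big).$$

Put $\ell_j=w_j^\perp\cdot\xi$, with initial value $\ell_j^0$. The pre-activation is $h_j=\ell_j+v_j\cdot z=\ell_j^0+\omega_j\cdot\tilde x$. The vectors $g_j=\sqrt{d_{\rm eff}}\,v_j(0)$ are independent $\mathcal N(0,I_r)$.

We write $\hat{\mathbb E}$ for the average over samples, $\langle\cdot\rangle$ for the average over neurons, and $\|b\|_{\rm av}=\langle b^2\rangle^{1/2}$. Arrays act by $(Kb)_j=N^{-1}\sum_kK_{jk}b_k$. Then $f=LF$ with $F=\langle b_j\sigma(h_j)\rangle$, and $\|a\|=L\|b\|_{\rm av}$. Set

$$\hat K_{jk}=\hat{\mathbb E}[\sigma(h_j)\sigma(h_k)],\qquad \hat G_{jk}=\hat{\mathbb E}[\sigma'(h_j)\sigma(h_k)\tilde x],\qquad \hat y_j=\hat{\mathbb E}[y\sigma(h_j)],$$

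and let $K,G$ be the population versions. One gradient step reads

$$b^+=(1-\eta\lambda)b-\eta\hat Kb+\frac{\eta}{L}\hat y,\qquad \omega_j^+=\omega_j-\eta b_j(\hat Gb)_j+\frac{\eta b_j}{L}\hat{\mathbb E}[y\sigma'(h_j)\tilde x].\tag{A.1}$$

The two error scales are

$$J=\sqrt{d_{\rm eff}/n},\qquad \delta=J+\vartheta^{-1/2}+\sqrt{r/d_{\rm eff}}+r^{-1/2}\mathbf 1_{\rm (S)}\le d^{-c'}.$$

Note that $1/L\le J$, and that $O_*(\delta)$ is smaller than every fixed power of $\varepsilon$. Diagonal terms $j=k$ carry weight $1/N$ and are absorbed in the errors below. Let $Z$ and $\Xi$ have rows $z_i$ and $\xi_i$.

**Lemma 5.** *With high probability:*

1. *$\|Z\|^2\le Cn$, $\|\Xi\|^2\le C\delta^2n\vartheta$, $\hat{\mathbb E}y^2\le C$ and $\|b(0)\|_\infty\lesssim1/L$. The first two constants are absolute.*
2. *$w_j^\perp(0)\cdot w_k^\perp(0)=\mathbf 1_{j=k}+\tilde O(\delta)$, $\max_j|g_j|\le C\sqrt{r\log d}$, $\langle|g|^2\rangle\sim r$ and $|\langle g\rangle|\le\delta\sqrt r$. In case (S), also $g_j\cdot g_k/r=\mathbf 1_{j=k}+\tilde O(\delta)$.*
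3. *$|\hat K_{jk}-K_{jk}|+|\hat G_{jk}-G_{jk}|\lesssim J$ for all $j,k$ and all $|\omega_j|,|\omega_k|\le1$.*

**Proof.** Items 1 and 2 follow from standard sub-Gaussian bounds [Ver18] and Chebyshev's inequality.

For item 3 we use [Dir15, Theorem 5.5]. If a class has bounded $\psi_2$-radius and Talagrand functional $\gamma_2$ in the $\psi_2$-metric, then for $1\le u\le n$, with probability at least $1-e^{-u}$,

$$\sup_\phi|\hat{\mathbb E}\phi^2-\mathbb E\phi^2|\le C\big(\gamma_2^2/n+(\gamma_2+\sqrt u)/\sqrt n\big).$$

Fix $j,k$, and consider sums and differences of the functions $\sigma(h_j)$, $\sigma(h_k)$, $\sigma'(h_j)\sigma(h_k)$ and $e\cdot\tilde x$ with $|e|\le1$. They are $\psi_2$-Lipschitz in $(\omega_j,\omega_k,e)$ for the metric given by ${\rm Cov}(\tilde x)$. The majorizing measure theorem yields $\gamma_2^2\le C\,{\rm tr\,Cov}(\tilde x)\le Cd_{\rm eff}$. Polarize, take $u=\log^2d$, and apply a union bound over $j,k$. ∎

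We work on this event. The label terms in (A.1) are then $O(1/L)$ and $O(|b_j|/L)$. Both $\hat K_{jk}$ and $\hat G_{jk}$ are $C_\sigma$-Lipschitz in $(\omega_j,\omega_k)$, and the $u$-component of $\hat G_{jk}$ is $O(\delta)$.

Let $\Phi_{ij}=\sigma(h_j(x_i))/\sqrt{nN}$ be the feature matrix. We will often use the following consequence of Cauchy–Schwarz.

**(A.2)** If $\omega$ moves by $D$ in root mean square over neurons, then $\Phi$ moves by at most $CD$ in operator norm. The network moves by at most $CD\|a\|$, in both the empirical and the population $L^2$ norm.

Finally, let $\bar\sigma(\tau)=\mathbb E\sigma(\tau+G)$ and $\bar K(v,v')=\mathbb E[\bar\sigma(v\cdot z)\bar\sigma(v'\cdot z)]$. For $j\ne k$ and $|\omega_j|,|\omega_k|\le1$, the pair $(\ell_j,\ell_k)$ has covariance $I+\tilde O(\delta)$. Lemma 5 and Taylor's theorem give

$$\begin{aligned}\hat K_{jk}&=\bar K(v_j,v_k)+\tilde O(\delta),\\ \bar K(v,v')&=1-\tfrac\gamma2(|v|^2+|v'|^2)+m_1^2\,v\cdot v'+O(|v|^3+|v'|^3).\end{aligned}\tag{A.3}$$

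## A.2 Proof of Theorem 1

**The features are frozen.** By (A.3), $\|\hat K(0)\|\le1+o(\varepsilon)$. As long as this bound persists, $\|I-\eta(\hat K+\lambda)\|\le1$. Hence $\|b(t)\|_{\rm av}\lesssim(1+t)/L$, and $\omega$ moves by $\tilde O(t^3/L^2)$ in root mean square.

By (A.2), the bound persists up to $t=N^{1/10}$. Moreover, $a(t)$ is within $\tilde O(t^5/L^2)=o(1)$ of the iterate with frozen features. That iterate, and any ridge estimator, has norm at most $C+C/s_{\min}(\Phi)$, where $s_{\min}$ is the smallest of the $n$ singular values.

**The second layer is small.** The matrix $n\Phi\Phi^\top$ is within $o(1)$ in operator norm of its expectation over $W(0)$. This expectation has entries

$$\sum_{m\ge0}\mu_m(\tau_i)\mu_m(\tau_{i'})\cos^m\angle(x_i,x_{i'}),\qquad \tau_i=|x_i|/\sqrt d,$$

where $\mu_m(\tau)$ is the normalized Hermite coefficient of $\sigma(\tau\,\cdot)$. Each term is positive semidefinite. Uniformly in the samples, $\tau_i\to1$ and the off-diagonal cosines are $\tilde O(\delta)$.

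Since $\sigma$ is not a polynomial, we can fix $m$ with $\mu_m(1)\ne0$ and $n\delta^{m/2}\to0$. That term is $\mu_m(1)^2I+o(1)$. Thus $s_{\min}(\Phi)^2\ge c'/n$, and both predictors have $\|a\|^2\le Cn$.

**High degrees are not expressed.** Let $\phi$ be $P_{\ge p}\sigma_*$ normalized to unit norm, and put $V(w)=\mathbb E[\phi(z)\sigma(w\cdot x)]$. In this expectation we may replace $\mathbb E_\xi\sigma(\ell+v\cdot z)$ by its Taylor remainder of order $p$ in $v\cdot z$. The remainder has norm at most $C|v|^p$. In case (G), this gives $\mathbb E_wV^2\le Cd_{\rm eff}^{-p}$.

In case (S), average over the direction of $v$. By Schur orthogonality, the contribution of each degree $k\ge p$ is divided by the dimension of the degree-$k$ harmonics, which is at least $c'r^p$. Since $\mathbb E|v|^{2p}\le C(r/d_{\rm eff})^p$, the same bound follows.

Markov's inequality and (A.2) now give $|\mathbb E[f\phi]|\lesssim\sqrt{n/d_{\rm eff}^{\,p}}+N^{-1/2}=o(1)$ for both predictors. Therefore $\|f-f_*\|_{L^2}\ge\|P_{\ge p}\sigma_*\|_{L^2}-o(1)$. ∎

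# B Analysis above the Threshold

Let $\eta=2+\varepsilon$ and $\varepsilon'=\eta(1+\lambda)-2\sim\varepsilon$. Write

$$\hat b=(-1)^tb(t)=\alpha_t\mathbf 1+q_t,\qquad\langle q_t\rangle=0,\qquad\bar\alpha_t=\max_{t'\le t}|\alpha_{t'}|.$$

Define

$$\Lambda_t=\prod_{t'<t}(1+\eta\gamma\alpha_{t'}^2),\qquad s_t=\Lambda_t\sqrt{r/d_{\rm eff}},\qquad S_t=\eta\gamma s_t^2,\qquad \rho^2=\varepsilon\log^3d.$$

Thus $T\rho^2\lesssim1$ and $T\rho^4\lesssim\varepsilon$. We prove by induction on $t\le T$ the statement

$$(\mathrm H_t):\quad |\alpha|,\ \|q\|_\infty,\ \max_j|\omega_j|,\ s\ \le\rho\quad\text{and}\quad\max_j|v_j|\le s\log d\quad\text{at all times up to }t.$$

## B.1 An Almost Invariant Manifold

Let $\Pi$ subtract the mean over neurons. Put $\mathsf k_{jk}=K_{jk}-1$, and set the diagonals of $\mathsf k$ and $G$ to zero. Under $(\mathrm H_t)$, Lemma 5 shows that (A.1) agrees, up to errors $\tilde O(J\|b\|_\infty+1/L)$, with

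$$\begin{aligned}\alpha^+&=(1+\varepsilon')\alpha+\eta\langle\mathsf k\hat b\rangle,\\ q^+&=-(1-\eta\lambda)q+\eta\Pi\mathsf k\hat b,\\ \omega_j^+&=\omega_j-\eta\hat b_j(G\hat b)_j.\end{aligned}\tag{B.1}$$

Let $\chi=(\alpha,\omega)$, with norm $\max(|\alpha|,\max_j|\omega_j|)$, and give $q$ the sup norm. Write (B.1) as

$$\chi^+=\chi+\mathcal A(\chi,q),\qquad q^+=-q+\mathcal B(\chi,q).$$

**Lemma 6.** *There is a map $H$ with $\|H(\chi)\|\le C\rho^2|\alpha|$ and $\|DH(\chi)\|\le C\rho^2$ for $\|\chi\|\le3\rho/2$, whose defect*

$$e(\chi)=-H(\chi)+\mathcal B(\chi,H(\chi))-H\big(\chi+\mathcal A(\chi,H(\chi))\big)$$

*satisfies $\|e(\chi)\|\le2^{-c'/\rho^2}|\alpha|$ for $\|\chi\|\le\rho$.*

**Proof.** We first extend the map to complex arguments. For $j\ne k$,

$$K_{jk}=\mathbb E_z\int_{\mathbb R^2}\sigma(\tau_1)\sigma(\tau_2)\varphi_\Gamma(\tau-\mu)\,d\tau,\qquad\mu=(v_j\cdot z,\ v_k\cdot z).$$

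Here $\varphi_\Gamma$ is the Gaussian density whose covariance $\Gamma=I+o(1)$ is a polynomial in $(u_j,u_k)$. For complex arguments,

$$|\varphi_\Gamma(\tau-\mu)|\le C\exp\big(-|\tau-\Re\mu|^2/4+|\Im\mu|^2\big).$$

Since $z$ is sub-Gaussian, $K_{jk}$ is holomorphic and bounded on a complex ball of constant radius. At the origin, $\mathsf k_{jk}$ and its gradient are $\tilde O(\delta)$. Cauchy's estimates give $|\mathsf k_{jk}|\le C\rho^2$ and $|G_{jk}|\le C\rho$ on the ball of radius $4\rho$. So $\|\mathcal A\|,\|\mathcal B\|\le C\rho^3$ there, and their derivatives are at most $C\rho^2$ on the ball of radius $3\rho$.

Set $H_0=0$ and $H_{m+1}=H_m+e_m/2$, where $e_m$ is the defect of $H_m$. We claim that $\|e_m\|\le2^{-m}C\rho^3$ on the ball of radius $3\rho-mC_1\rho^3$, for a large constant $C_1$. This also keeps $\|H_m\|\le C\rho^3$. With $\mathcal A_m=\mathcal A(\chi,H_m(\chi))$,

$$\begin{aligned}e_{m+1}(\chi)={}&\tfrac12\big[e_m(\chi)-e_m(\chi+\mathcal A_{m+1})\big]+\big[\mathcal B(\chi,H_{m+1})-\mathcal B(\chi,H_m)\big]\\&-\big[H_m(\chi+\mathcal A_{m+1})-H_m(\chi+\mathcal A_m)\big].\end{aligned}$$

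On the next smaller ball, Cauchy's estimates bound the first bracket by $(C/C_1)\sup\|e_m\|$ and the other two by $C\rho^2\sup\|e_m\|$. This proves the claim.

Stop at $m=\lfloor1/(C_1\rho^2)\rfloor$, when the radius is still at least $2\rho$. By induction, $H_m$ and $e_m$ vanish at $\alpha=0$, so the Schwarz lemma supplies the factors $|\alpha|$. Cauchy's estimate bounds $DH$. ∎

**Lemma 7.** *If $(\mathrm H_t)$ holds and $t<T$, then at all times up to $t+1$,*

$$\|q\|_\infty\le C\rho^2|\alpha|+O_*(J\bar\alpha+1/L).$$

**Proof.** Let $E=q-H(\chi)$. The defect is at most $J|\alpha|$, and $\|b\|_\infty\le2|\alpha|+\|E\|_\infty$. Lemma 6 therefore gives

$$E^+=-(1-\eta\lambda-\eta\Pi\hat K\Pi)E+O(\rho^4\|E\|_\infty)+\tilde O(J|\alpha|+1/L).$$

The operator $\Pi\hat K\Pi$ is positive semidefinite, and $\|\Pi\hat K\Pi E\|_\infty\le C\rho^2\|E\|_{\rm av}$. Each linear factor thus contracts $\|\cdot\|_{\rm av}$. It follows that a product of at most $T$ factors has norm at most $1+C\rho^2T\lesssim1$ on $\ell^\infty$. Summing the errors,

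$$\max\|E\|_\infty\lesssim T\rho^4\max\|E\|_\infty+T(J\bar\alpha+1/L).$$

Since $T\rho^4\lesssim\varepsilon$, the first term on the right can be absorbed. ∎

## B.2 The Gradient along the Spikes

The error $J$ in Lemma 5 can exceed the initial size of $v_j$, so we need a relative bound. Stein's identity reads $\mathbb E[z\phi(z)]=\mathbb E^\circ\nabla\phi(z)$. Here $\mathbb E^\circ=\mathbb E$ in case (G). In case (S), $\mathbb E^\circ$ averages over the ball of radius $\sqrt r$, by the divergence theorem. Put

$$\bar K_1(v,v')=\mathbb E^\circ[\bar\sigma''(v\cdot z)\bar\sigma(v'\cdot z)],\qquad \bar K_2(v,v')=\mathbb E^\circ[\bar\sigma'(v\cdot z)\bar\sigma'(v'\cdot z)].$$

The functions $\bar K,\bar K_1,\bar K_2$ are invariant under joint rotations and have gradients $O(|v|+|v'|)$. Their values at the origin are $1$, $-\gamma$ and $m_1^2$.

We use two auxiliary systems. Let $\mathcal G$ be the set of sequences $(\alpha_t^\circ)_{t\le T}$ in $[-1,1]\cap N^{-1}\mathbb Z$, so that $\log|\mathcal G|=O(T\log d)$.

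- The **driven system** of $\alpha^\circ\in\mathcal G$ starts from $q=0$ and $\omega(0)$. It sets $\hat b=\alpha_t^\circ\mathbf 1+q$ and updates $q$ and $\omega$ by (B.1), with $\hat K-1$ and $\hat G$ in place of $\mathsf k$ and $G$. It does not use the labels.
- The **blind system** is the driven system with every $z_i$ replaced by zero. It is independent of $Z$.

**Lemma 8.** *With high probability, whenever $(\mathrm H_t)$ holds and $j\ne k$, the $v$-component of $\hat G_{jk}$ at time $t\le T$ equals*

$$\bar K_1(v_j,v_k)\,v_j+\bar K_2(v_j,v_k)\,v_k+O_*(\delta s_t).$$

**Proof.** Round the true amplitudes up to time $t$ to obtain $\alpha^\circ\in\mathcal G$, and mark its blind system by $\circ$. As vectors indexed by samples, the bulk pre-activations satisfy

$$\ell_j^+=\ell_j-\eta b_jM\big[(F-y/L)\sigma'(h_j)\big],\qquad M=\Xi\Xi^\top/(n\vartheta),\quad\|M\|\le C\delta^2.$$

By induction, the blind system has $\|b^\circ\|_\infty\le1$ and off-diagonal kernel entries $1+O_*(\delta)$. Also $\ell_j^\circ-\ell_j^0=O_*(\delta^2)$ in the empirical norm.

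Let $D_q=\|q-q^\circ\|_\infty$, and let $D_\ell$ be the largest empirical norm of $\ell_j-\ell_j^\circ$. Subtracting the updates gives

$$D_q^+\le(1+O_*(\delta))D_q+\tilde O(D_\ell+s_t),\qquad D_\ell^+\le D_\ell+\tilde O\big(\delta^2(D_q+D_\ell+s_t)\big).$$

Since $T=d^{o(1)}$, we get $D_\ell=O_*(\delta^2s_t)$. As $\|Z\|^2\le Cn$, replacing $\ell$ by $\ell^\circ$ changes the $v$-component of $\hat G_{jk}$ by at most $CD_\ell$.

Condition on $\Xi$ and the initialization. Apply Hoeffding's inequality with a union bound over $\mathcal G$, over $t,j,k$, and over nets of the unit ball of $\mathbb R^r$. Uniformly in $|v|,|v'|\le1$, the vector

$$\hat{\mathbb E}[\sigma'(\ell_j^\circ+v\cdot z)\sigma(\ell_k^\circ+v'\cdot z)z]$$

is within $\tilde O(\sqrt{(r+T)/n})=O_*(Js_0)$ of its expectation over $Z$. By Stein's identity, this expectation is

$$v\ \hat{\mathbb E}\,\mathbb E^\circ[\sigma''(\ell_j^\circ+v\cdot z)\sigma(\ell_k^\circ+v'\cdot z)]+v'\ \hat{\mathbb E}\,\mathbb E^\circ[\sigma'(\ell_j^\circ+v\cdot z)\sigma'(\ell_k^\circ+v'\cdot z)].$$

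In the two scalar coefficients, replace $\ell^\circ$ by $\ell^0$, at a cost $O_*(\delta^2)$. Hoeffding's inequality on a two-dimensional net gives

$$\hat{\mathbb E}[\sigma''(\ell_j^0+\tau)\sigma(\ell_k^0+\tau')]=\bar\sigma''(\tau)\bar\sigma(\tau')+\tilde O(\delta)$$

for all $|\tau|,|\tau'|\le d$, and likewise for $\sigma'\sigma'$. Larger shifts have negligible probability under $\mathbb E^\circ$. The lemma follows. ∎

## B.3 The Catapult: Proof of Theorem 2

**Closing the induction.** Assume $(\mathrm H_t)$. Since $\Lambda_{t+1}\le2\sqrt d$,

$$\sum_{t'\le t}\alpha_{t'}^2\le C_\sigma\log d.\tag{B.2}$$

Lemmas 7 and 8 give

$$v_j^+=(1+\eta\gamma\alpha^2)v_j-\eta m_1^2\alpha^2\langle v\rangle+\tilde O(\rho^2\alpha^2s)+O_*(\delta s).$$

Apart from the errors, $(v_j-\langle v\rangle)/\Lambda$ is constant and $|\langle v\rangle|/\Lambda$ does not increase. Summing the errors with (B.2), we find that at all times up to $t+1$,

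$$\max_j|v_j-\Lambda v_j(0)|\lesssim\varepsilon s,\qquad\max_j|u_j|=O_*(\delta).\tag{B.3}$$

By (A.3), the average entry of $\hat K-1$ is then $-(1+o(1))\gamma s^2+\tilde O(\delta)$. Lemma 7 controls the contribution of $q$, so

$$\alpha_{t+1}=\big[1+(1+o(1))\varepsilon-(1+o(1))S_t\big]\alpha_t+O_*(J\bar\alpha_t+1/L).\tag{B.4}$$

Consequently

$$\alpha_{t+1}^2-\alpha_t^2\le(3\varepsilon-S_t)\alpha_t^2+O_*(J),\qquad S_{t+1}-S_t\le3\eta\gamma\alpha_t^2S_t.$$

Summing and using (B.2),

$$\alpha_{t+1}^2+\frac{S_{t+1}}{3\eta\gamma}\le C\varepsilon\log d.\tag{B.5}$$

Together with (B.3), Lemma 5 and Lemma 7, this gives $(\mathrm H_{t+1})$. So all these estimates hold up to time $T$.

**The instability starts.** Suppose that $|\alpha_t|<\sqrt d/L$ for all $t\le T/4$. Then $\|b\|_\infty\le d/L$, and each $\omega_j$ moves by $O(Td^2/L^2)$.

Let $e$ be a top eigenvector of $\hat K(0)$ with $\|e\|_{\rm av}=1$. Its eigenvalue $\mu$ is at least $1-\tilde O(\delta)$. The scalar

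$$\zeta_t=\Big\langle e_j\Big(Lb_j(t)-\frac{\hat y_j(0)}{\mu+\lambda}\Big)\Big\rangle$$

satisfies $\zeta_{t+1}=(1-\eta(\mu+\lambda))\zeta_t+O(Td^3/L^2)$.

Given the data and $W(0)$, the variable $\zeta_0$ is Gaussian with variance $1/N$. Hence $|\zeta_0|\ge N^{-1/2}/d$ with high probability. This exceeds $\varepsilon^{-1}Td^3/L^2$ by a diverging factor, so $|\zeta_t|\ge(1+\varepsilon/3)^t|\zeta_0|$. At $t=\lfloor T/4\rfloor$ this contradicts $|\zeta_t|\le Cd$. Therefore $|\alpha|$ first reaches $\sqrt d/L$ at some time $t_0\le T/4$.

**Growth.** From $t_0$ on, and while $S_t\le\varepsilon/2$, (B.4) gives inductively $|\alpha_t|=\bar\alpha_t$ and $|\alpha_{t+1}|\ge(1+\varepsilon/3)|\alpha_t|$. So there is a first time $t_1\le T/2$ with $S_{t_1}>\varepsilon/2$. Since $s_0\le d^{-c'}$,

$$c'\log d\le\log\Lambda_{t_1}\le C\sum_{t<t_1}\alpha_t^2\le C\alpha_{t_1}^2/\varepsilon+o(1).$$

Thus $\alpha_{t_1}^2\ge c'\varepsilon\log d$.

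**Overshoot.** Suppose that $S_t\le3\varepsilon$ for the next $\lceil1/\varepsilon\rceil$ steps. Then (B.4) keeps $\alpha_t^2\ge c'\varepsilon\log d$, so $\Lambda$ grows by a positive power of $d$. This contradicts $\varepsilon/2<S_t\le3\varepsilon$. Hence $S$ first exceeds $3\varepsilon$ at a time $t_2\le t_1+\lceil1/\varepsilon\rceil$.

**Decay.** Since $S_t$ is nondecreasing, for $t\ge t_2$ we have

$$|\alpha_{t+1}|\le(1-S_t/2)|\alpha_t|+O_*(J).$$

At least $T/4$ steps remain. With Lemma 7 and (B.5), we conclude that

$$3\varepsilon\le S_T\le C\varepsilon\log d,\qquad\|b(T)\|_\infty=O_*(J).\tag{B.6}$$

Equations (B.3) and (B.6) give the claims about the weights, with $\Lambda=\Lambda_T$. The largest loss is of order $L^2\bar\alpha_T^2\asymp(N/\theta)\varepsilon\log d$. ∎

We record one more consequence. Put $\bar s_t=\max(s_t,\sqrt\varepsilon)$. Before $t_2$, we have $\bar s_t\le C\sqrt\varepsilon$ and $\sum|\alpha_t|\le C\bar\alpha_T/\varepsilon$. From $t_2$ on, we have $\bar s_t\le CS_t/\sqrt\varepsilon$ and $\sum S_t|\alpha_t|\le C\bar\alpha_T$. Therefore

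$$\sum_{t<T}|\alpha_t|\bar s_t\le C\sqrt{\log d}.\tag{B.7}$$

## B.4 Analysis of the Learned Feature Map

**Lemma 9.** *In case (S), with high probability:*

1. *There are scalars $\Lambda_t^*\sim\Lambda_t$ with $\max_j|v_j(t)-\Lambda_t^*v_j(0)|=O_*(\delta s_t)$ for $t\le T$.*
2. *For some $\alpha^\circ\in\mathcal G$, the driven system satisfies $\max_j|\omega_j^\circ(T)-\omega_j(T)|\le d^{C_\sigma}/L$.*

**Proof.** (1) Set $\Lambda_0^*=1$ and $\Lambda_{t+1}^*=(1-\eta\alpha_t^2K_{1,t}^*)\Lambda_t^*$. Here $K_{1,t}^*$ is the value of $\bar K_1$ at two orthogonal vectors of length $\Lambda_t^*s_0$. Inductively $K_{1,t}^*=-\gamma+O(\rho^2)$, and (B.2) gives $\Lambda_t^*\sim\Lambda_t$. Let

$$e_t=\frac1{s_0}\Big(\max_j\Big|\frac{v_j-\langle v\rangle}{\Lambda_t^*}-v_j(0)\Big|+\frac{|\langle v\rangle|}{\Lambda_t^*}\Big).$$

By Lemma 5, each pair $(v_j,v_k)$ with $j\ne k$ is within $Cs_t(e_t+\tilde O(\delta))$ of such an orthogonal pair. So $\bar K,\bar K_1,\bar K_2$ differ from their values there by at most $Cs_t^2(e_t+\tilde O(\delta))$.

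The projection $\Pi$ removes the constant value of $\bar K$. The constant value of $\bar K_2$ is positive, so it only contracts $\langle v\rangle$. Using $\|b\|_\infty\le2|\alpha|+O_*(\delta)$, (A.3) and Lemma 8, we obtain

$$\begin{aligned}\|q^+\|_\infty&\le\|q\|_\infty+C|\alpha|s^2e+O_*(\delta),\\ e^+&\le e+C|\alpha|\,\|q\|_\infty+C\alpha^2s^2e+O_*(\delta).\end{aligned}$$

As $\bar s_t$ is nondecreasing, $E_t=e_t+\|q_t\|_\infty/\bar s_t$ obeys $E_{t+1}\le(1+C|\alpha_t|\bar s_t)E_t+O_*(\delta)$. By (B.7), $E_t=O_*(\delta)$.

(2) Take $\alpha^\circ$ by rounding $\alpha$. By part 1, the off-diagonal entries of $\hat K$ agree up to $O_*(\delta)$. Hence $\Pi\hat K$ has norm $O_*(\delta)$ on $\ell^\infty$. Off the diagonal we also have $|\hat G_{jk}|\le Cs_t+O_*(\delta)$.

Let $D$ be the sum of the sup-norm differences in $q$ and $\omega$ between the two systems. While $D\le\delta$,

$$D^+\le\big(1+C_\sigma\alpha^2+C|\alpha|s+O_*(\delta)\big)D+O(1/L).$$

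Initially $D\lesssim1/L$. Now apply (B.2) and (B.7). ∎

**Proposition 10.** *Let $r^p\le n$ and $P=P_{\le p}\sigma_*$. With high probability, there is $a^*$ with $\|a^*\|^2=O_*(r^p)$ such that the network $(a^*,W(T))$ is within $o(1)$ of $P(z)$. This holds in both the population and the empirical $L^2$ norm.*

**Proof.** Write the network as $\langle\tilde a_j\sigma(h_j)\rangle$, so that $\|a^*\|=\|\tilde a\|_{\rm av}$. For functions, $\|\cdot\|$ denotes either $L^2$ norm.

**Case (G).** Replace $\ell_j$ by $\ell_j^0$ and expand to order $p$ in $v_j\cdot z$. Under either measure, the functions $\sigma^{(k)}(\ell_j^0)-m_k$ have pairwise inner products $\tilde O(\delta)$. Their average with any coefficients $c_j$ therefore has norm $\tilde O(\sqrt\delta\,\|c\|_{\rm av})$. Multiplication by a monomial in $z$ costs at most logarithmic factors. Hence

$$\Big\|\langle\tilde a_j\sigma(h_j)\rangle-\sum_{|I|\le p}\frac{m_{|I|}}{I!}\langle\tilde a_jv_j^I\rangle z^I\Big\|\le\|\tilde a\|_{\rm av}\big(\tilde O(s_T^{p+1})+O_*(\sqrt\delta)\big).$$

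By (B.3), the Gram matrix of the monomials $(v_j/s_T)^I$, $|I|\le p$, converges to a nonsingular Gaussian moment matrix. So we can match all coefficients of $P$ with $\|\tilde a\|_{\rm av}\le Cs_T^{-p}=d^{o(1)}$. The error is $\tilde O(s_T)=o(1)$.

**Case (S).** By linearity, it suffices to treat a homogeneous harmonic polynomial $Y$ of degree $k\le p$ with $\mathbb EY(z)^2=1$. Let $\kappa$ be $\Lambda_T^*/\sqrt{d_{\rm eff}}$ rounded to $N^{-1}\mathbb Z$, so that $\kappa\sim s_T/\sqrt r$. Choose

$$\tilde a_j=Y(g_j)/(m_k\kappa^k),\qquad\|\tilde a\|_{\rm av}^2=O_*(r^k).$$

*Step 1: ideal features.* Since $Y$ is harmonic, Gaussian integration by parts gives

$$\mathbb E_{w(0)}[Y(g)\sigma(\ell^0+\kappa g\cdot z)]=\kappa^kY(z)\,\mathbb E\sigma^{(k)}(\tau G),\qquad\tau^2=|\xi|^2/d+\kappa^2r.$$

The last expectation is $m_k+O(|\tau-1|)$. The error from averaging over $N$ neurons has second moment $O(1/N)$, and its $\kappa$-derivative has second moment $O(r/N)$. So its supremum over $0\le\kappa\le r^{-1/2}$ has second moment $O(1/N)$. Thus

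$$\|\langle\tilde a_j\sigma(\ell_j^0+\kappa g_j\cdot z)\rangle-Y\|=o(1).$$

*Step 2: averaging the errors over rotations.* Fix $\alpha^\circ\in\mathcal G$ and $\kappa^\circ\in[0,1]\cap N^{-1}\mathbb Z$. Let $h_j^\circ$ be the pre-activation of the driven system at time $T$, and put

$$\psi_j=\sigma(h_j^\circ)-\sigma(\ell_j^0+\kappa^\circ g_j\cdot z).$$

We claim that with high probability, simultaneously for all $(\alpha^\circ,\kappa^\circ)$,

$$\|\langle Y(g_j)\psi_j\rangle\|=O_*\big(r^{-k/2}\langle\|\psi_j\|^2\rangle^{1/2}\big).\tag{B.8}$$

Apply an independent Haar rotation $O\in SO(r)$ to all $z_i$ and all $g_j$. This preserves their joint law. The driven system uses no labels, so it is equivariant, and all inner products among the $\psi_j$ are unchanged. It therefore suffices to bound

$$\Psi(O)=\langle Y(Og_j)\psi_j\rangle$$

with the $g_j$ and $\psi_j$ fixed.

Let $Y_1,\dots,Y_D$ be an orthonormal basis of the degree-$k$ harmonics, where $D\asymp r^k$. By Chebyshev's inequality, the Gram matrix $\langle Y_m(g_j)Y_{m'}(g_j)\rangle$ has norm at most $2$ with high probability. This event is rotation invariant. On it, Schur orthogonality and Bessel's inequality give

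$$\mathbb E_O\|\Psi(O)\|^2=\frac1D\sum_{m=1}^D\|\langle Y_m(g_j)\psi_j\rangle\|^2\le\frac2D\langle\|\psi_j\|^2\rangle.$$

For the tail we use Bakry–Émery hypercontractivity [BGL14]. On a compact manifold with Ricci curvature at least $\mathsf R>0$, a Laplace eigenfunction $\phi$ with eigenvalue $\mu$ satisfies

$$\|\phi\|_{L^m}\le(m-1)^{\mu/(2\mathsf R)}\|\phi\|_{L^2}\qquad(m\ge2).$$

For $SO(r)$ with the Hilbert–Schmidt metric, $\mathsf R=(r-2)/4$. Each coordinate of $\Psi$ has $\mu=k(k+r-2)/2$. By Minkowski's inequality,

$$(\mathbb E_O\|\Psi\|^m)^{1/m}\le m^{2k}(\mathbb E_O\|\Psi\|^2)^{1/2}.$$

Take $m=T\log^2d=d^{o(1)}$. Markov's inequality gives (B.8) with conditional failure probability at most $e^{-m}$. A union bound over $(\alpha^\circ,\kappa^\circ)$ proves the claim.

*Step 3: conclusion.* Take $\alpha^\circ$ from Lemma 9 and $\kappa^\circ=\kappa$. Then $\|\psi_j\|=O_*(\delta)$, and (B.8) gives

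$$\|\langle\tilde a_j\psi_j\rangle\|=O_*(\delta s_T^{-k})=o(1).$$

Replacing the driven weights by the true ones costs $O_*(r^{k/2}d^{C_\sigma}/L)=o(1)$. ∎

## B.5 Proof of Theorem 3

**Generalization.** We use [SST10, Theorem 1]. Suppose the squared loss is bounded by $B$ on a class with worst-case Rademacher complexity $\mathfrak R$. Then, with probability at least $1-1/n$ and uniformly over the class,

$$\mathbb E(f-y)^2\le\hat{\mathbb E}(f-y)^2+C\Big(\Delta\sqrt{\hat{\mathbb E}(f-y)^2}+\Delta^2\Big),\qquad\Delta=\mathfrak R\log^{3/2}n+\sqrt{\frac{B\log n}n}.\tag{B.9}$$

Consider networks with $\|a\|\le R$, where $R^2\le Cd^{-c}n$. Condition the data law on $|y|\le n^{1/3}$ and $|\tilde x|^2\le d_{\rm eff}\log^2d$. The excluded event has probability $O(n^{-4/3})$. With high probability it contains no sample, and it contributes $o(1)$ to the population loss. We may therefore take $B=C(R^2+n^{2/3})$.

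For a fixed first layer, $\mathfrak R\le CR/\sqrt n$. For first layers ranging over $\max_j|\omega_j|\le1$, Cauchy–Schwarz over neurons and the contraction inequality give $\mathfrak R\lesssim RJ$.

**Part (a).** The refit has $\|a\|\le C\tilde\lambda^{-1/2}$, and $W(T)$ is independent of the fresh sample. So $\Delta=o(1)$.

Compare the refit with $a^*$ from Proposition 10. We have $\tilde\lambda\|a^*\|^2=o(1)$, and Markov's inequality transfers the approximation to the fresh sample. Hence the empirical squared error of the refit is at most

$$\hat{\mathbb E}(y-P)^2+o(1)=\mathbb E(y-P)^2+o(1).$$

The last equality uses the bounded fourth moments of $y$ and $P$. Apply (B.9) and subtract the noise variance.

**Part (b).** We first show that the features stay close to $W(T)$. At time $T$, the operator $\hat K$ is the projection onto constants plus an operator of norm $\tilde O(s_T^2)$. First-order perturbation gives $\|\hat K\|=1-(1+o(1))\gamma s_T^2$. By (B.6),

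$$\eta(\|\hat K\|+\lambda)\le2-3\varepsilon/2.$$

Let $D_t$ be the root mean square distance between $\omega(t)$ and $\omega(T)$. While $D_t\le J$, we have $\eta(\|\hat K\|+\lambda)\le2-\varepsilon$, and hence

$$\|b(t)\|_{\rm av}\le(1-\eta\lambda)^{t-T}O_*(J)+\frac C{\lambda L},\qquad \|b^+\|_{\rm av}^2\le\|b\|_{\rm av}^2-\eta\varepsilon\,\hat{\mathbb E}F^2+\frac CL.$$

Summing from $T$ up to time $N^{1/10}$ gives

$$\sum\|b\|_{\rm av}^2=O_*(J^2/\lambda),\qquad\sum\hat{\mathbb E}F^2=O_*(J^2).$$

Each step moves $\omega$ by at most $C\|b\|_{\rm av}\big((\hat{\mathbb E}F^2)^{1/2}+1/L\big)$ in root mean square. By Cauchy–Schwarz, $D_t=O_*(J^2/\sqrt\lambda)$. This is $o(J)$ because $\lambda\ge d^cJ^2$, so $D_t\le J$ persists up to time $N^{1/10}$.

After time $t'=T+\lceil\lambda^{-1}\log^2d\rceil$, we have $\|a\|\le C/\lambda$. The remaining movement of $\omega$ is at most $D'=CN^{1/10}/(\lambda L)^2$. Let $\hat a$ minimize $\mathcal L_\lambda(\cdot,W(t'))$. By (A.2),

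$$\|a(t+1)-\hat a\|\le(1-\eta\lambda)\|a(t)-\hat a\|+CD'/\lambda.$$

For $\lambda^{-1}\log^3d\le t\le N^{1/10}$, the iterate $f_t$ is therefore within $o(1)$ in $L^2$ of the network $(\hat a,W(t'))$.

Both $\hat a$ and $a^*$ have norm at most $R=C\lambda^{-1/2}$, and $RJ\le Cd^{-c/2}$. By (A.2), exchanging $W(t')$ and $W(T)$ changes either network by $o(1)$ in both norms. The optimality of $\hat a$ and Proposition 10 then bound the empirical squared error of $(\hat a,W(T))$ by $\mathbb E(y-P)^2+o(1)$.

Finally, apply (B.9) to the class with $\max_j|\omega_j|\le1$ and $\|a\|\le R$, for which $\Delta=o(1)$. Subtracting the noise variance gives $\mathcal R(f_t)\le\|P_{>p}\sigma_*\|_{L^2}^2+o(1)$. ∎
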